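# The Number of Submodular Shells Needed to Separate Good from Bad Sets, with Application to Document Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Bilmes learn to summarize by fitting the weights of a fixed library of submodular shells. We ask how large the library must be when it is chosen before the measure of quality is known. Documents are drawn from a pool of $n$ sentences. Among summaries of equal size, a mixture must score those above a given quality level higher than those a factor $\alpha\ge2$ below it. We show that $\exp(\Omega((n/\alpha^2)^{1/3}))$ shells are necessary, even if quality just counts the clusters that a summary meets. The bound allows arbitrary document-dependent shells and weights of any sign and size. Truncation functions with nonnegative weights match it, up to a factor $\log n$ in the exponent, for all coverage functions.

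Three worst-case limits follow for libraries of polynomial size. The hinge term in the Lin–Bilmes risk bound can be trivial for every weight vector. A monotone submodular mixture with arbitrary $\rho$-approximate inference, for fixed $\rho<1$, guarantees quality only within a factor $\tilde\Theta(\sqrt n)$. A monotone mixture with exact inference under a knapsack budget loses a factor $\tilde\Omega(n^{1/4})$.

## 1 Introduction

A set function $f$ is submodular if the gain $f(A\cup\{v\})-f(A)$ from a new element never increases as $A$ grows. Such functions are natural measures of the quality of a summary, but they are hard to learn. For monotone submodular functions, Balcan and Harvey [2] obtain an $O(\sqrt n)$ approximation by fitting a linear separator. They also show that polynomially many examples cannot give a factor better than $\tilde\Omega(n^{1/3})$.

Lin and Bilmes [15] proposed a way around this difficulty. They fix $M$ *shells*, each a rule that turns a document into a submodular function, and learn only the weights of a mixture. Their risk bound is stated in terms of the hinge loss that a mixture attains. The approach therefore depends on a library of moderate size containing a mixture that scores good summaries above bad ones, and they argue that rich libraries can be very expressive.

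We determine how rich a library has to be. The lower bound of [2] does not answer this for the quality measures used in summarization. These are coverage functions or close relatives, which have short approximate descriptions [1]. Moreover, a mixture does not have to approximate quality. It only has to order the summaries of one document, and its shells may inspect that entire document.

Our main result is that separating good summaries from those a factor $\alpha$ worse takes
$$\exp\big(\tilde\Theta\big((n/\alpha^2)^{1/3}\big)\big)$$
shells for coverage functions, throughout the range $2\le\alpha\le\sqrt n$ (Theorems 1 and 2). In particular, no polynomial-size choice of features improves the factor $\sqrt n$ by more than a polylogarithmic amount. Section 4 derives limits on large-margin learning, approximate inference and exact inference. All proofs are in the appendices.

## 2 Libraries of Shells

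Let $U$ be a pool of $n$ sentences. A *document* $x$ consists of a ground set $V\subseteq U$, positive sentence costs and a budget. Its feasible summaries $\mathcal Y_x$ are the subsets of $V$ whose cost is within the budget. If all costs are 1 and the budget is $k$, we call the document *uniform* and write $x=(V,k)$.

A *library* of $M\ge1$ shells assigns to every document a map $\boldsymbol f_x:2^V\to\mathbb R^M$. The *mixture* with weights $\boldsymbol w$ gives $S$ the score $\boldsymbol w^\top\boldsymbol f_x(S)$. Any dependence on $x$ is permitted, including similarities, clusterings and normalizations computed from the document. In [15] the shells are submodular and $\boldsymbol w\ge0$. We impose such conditions only where stated.

The true quality is a function $Q:2^U\to\mathbb R_+$. The weights may depend on $Q$, but the library is fixed first. We consider *coverage functions*
$$Q(S)=\sum_e\omega_e\min\{|S\cap A_e|,1\},\qquad \omega_e\ge0,\quad A_e\subseteq U,$$
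and refer to the indices $e$ as concepts. If the sets $A_e$ partition $U$ and all $\omega_e=1$, we call $Q$ a *cluster count*. Up to normalization, this is a single clustered facility location function of [15], with unit rewards and an unknown clustering.

**Definition 1** ($\alpha$-separation). *A library $\alpha$-separates $Q$ if for every $\tau>0$ there is $\boldsymbol w\in\mathbb R^M$ such that, for every uniform document $x=(V,k)$ and all $k$-element sets $S,T\subseteq V$,*
$$Q(S)\ge\tau\ \text{ and }\ Q(T)\le\tau/\alpha\quad\Longrightarrow\quad \boldsymbol w^\top\boldsymbol f_x(S)>\boldsymbol w^\top\boldsymbol f_x(T).$$

This is a weak requirement. It asks for no particular margin, and the weights may be tuned to a single quality level.

## 3 The Size of a Separating Library

### 3.1 Lower Bound

Throughout, $c_0>0$ is an absolute constant, which we have not tried to optimize.

**Theorem 1.** *Let $\alpha\ge2$. A library that $\alpha$-separates every cluster count on $n$ sentences has*
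$$M\ \ge\ \tfrac16\exp\big(c_0(n/\alpha^2)^{1/3}\big).$$

The proof is in Appendices A and B. A library of polynomial size therefore needs $\alpha=\Omega(\sqrt{n/\log^3n})$, and reaching $\alpha=n^{1/2-\delta}$ takes $\exp(\Omega(n^{2\delta/3}))$ shells. Yet a cluster count has a description of only $O(n\log n)$ bits.

The proof draws the clustering and the document together from a family of distributions with a parameter $\theta$. For any kernel that is an inner product of bounded vectors, the expectation is close to a low-degree polynomial in $\theta$. Matching moments then prevents the kernel from detecting which candidate summary is the good one. We apply this both to the normalized score difference and to its square. The square must have tiny mean at all sparse $\theta$, and hence, by extrapolation, at the $\theta$ where the clustering and the document are independent. Forster's normalization [11] makes that last mean equal to $1/M$.

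### 3.2 Upper Bound

The simplest truncation functions already form a nearly optimal library.

**Theorem 2.** *Let $\alpha\ge2$ and $\Delta=13\lceil(n/\alpha^2)^{1/3}\rceil$. The library*
$$t_A(S)=\min\{|S\cap A|,1\},\qquad A\subseteq U,\quad 1\le|A|\le\Delta,$$
*has at most $(n+1)^\Delta$ shells and $\alpha$-separates every coverage function with nonnegative weights.*

The proof is in Appendix C. The theorem bounds the number of shells and makes no claim about the margin.

Every nonnegative mixture of truncated nonnegative modular functions, ROUGE-N included, is within a factor $e/(e-1)$ of a coverage function [9, Theorem 1.3]. The same library therefore $\frac{e\alpha}{e-1}$-separates all such mixtures. The construction also gives a distribution-free learning algorithm in the PMAC model of [2].

**Corollary 1.** *Let $\alpha\ge2$. Given independent examples $(S,Q(S))$ of a coverage function under any distribution, one can compute in time $\mathrm{poly}(n^\Delta,1/\epsilon,\log(1/\delta))$ a hypothesis $h$ with the following property. With probability at least $1-\delta$, we have $Q(S)/2\le h(S)\le\alpha Q(S)$ on all but an $\epsilon$ fraction of the distribution.*

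## 4 Application to Document Summarization

Call $S\in\mathcal Y_x$ *$\alpha$-optimal* if $\alpha Q(S)\ge\max_{Y\in\mathcal Y_x}Q(Y)$.

### 4.1 Large Margin Learning

For a document $x$ with reference summary $Y^*$ and loss $\ell$, the hinge loss is
$$\hat\ell(\boldsymbol w)=\max_{Y\in\mathcal Y_x}\big(\boldsymbol w^\top\boldsymbol f_x(Y)+\ell(Y)\big)-\boldsymbol w^\top\boldsymbol f_x(Y^*).$$
Theorem 1 of [15] bounds the risk by $1/\rho$ times the average hinge loss of the exact learner, plus nonnegative terms. We use the lenient loss that charges only for missing the reference by a factor $\alpha$:
$$\ell(Y)=\mathbf 1\big[Q(Y)\le Q(Y^*)/\alpha\big].$$

**Theorem 3.** *Let $\alpha\ge2$ and $M<\frac16\exp(c_0(n/\alpha^2)^{1/3})$. For every library of $M$ shells there are a cluster count $Q$ and a distribution over uniform documents with $(1+1/\alpha)$-optimal references such that*
$$\mathbb E\,\hat\ell(\boldsymbol w)\ge1\qquad\text{for all }\boldsymbol w\in\mathbb R^M.$$
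*On the same examples, a fixed multiple of $Q$, used as the score, has hinge loss at most $1/\alpha$.*

The loss never exceeds 1, so the population version of the risk bound is vacuous here, even for $\rho=1$. Since $\hat\ell(\boldsymbol 0)\le1$, the regularized population objective has $\boldsymbol w=\boldsymbol 0$ as its unique minimizer. The last sentence of the theorem shows that the failure comes from the library and not from noise in the references.

### 4.2 Approximate Inference

A *$\rho$-approximate maximizer* is a feasible summary whose score is at least $\rho$ times the maximum score.

**Theorem 4.** *Let $\alpha\ge2$ and $0<\rho<1$. Suppose that for every cluster count there is a mixture that, on every uniform document, is nonnegative, monotone and submodular, and has only $\alpha$-optimal $\rho$-approximate maximizers. Then*
$$M\ \ge\ \tfrac{1-\rho}6\exp\big(c_0(1-\rho)(n/\alpha^2)^{1/3}\big).$$

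For fixed $\rho$ and polynomial $M$, the resulting bound $\alpha=\tilde\Omega(\sqrt n)$ is tight up to logarithms. Goemans et al. [13] show that every monotone submodular $Q$ with $Q(\emptyset)=0$ has a nonnegative modular function $g$ with
$$\sqrt{g(S)}\le Q(S)\le O(\sqrt n\log n)\sqrt{g(S)}.$$
Every $\rho$-approximate maximizer of $g$ is then $O(\sqrt{n/\rho}\,\log n)$-optimal, and $g$ uses only the $n$ singleton shells. For this guarantee, a polynomial library is thus barely better than scoring each sentence separately.

### 4.3 Exact Inference

With unequal sentence costs, a lower bound holds for exact inference as well.

**Theorem 5.** *Let $\alpha\ge2$. Suppose that for every coverage function there is a mixture that, on every document, is monotone and has only $\alpha$-optimal exact maximizers. Then*
$$M\ \ge\ \tfrac16\exp\big(c_0(n/\alpha^4)^{1/3}\big).$$

Theorems 3–5 are proved in Appendix B.

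By contrast, exact inference for cluster counts on uniform documents needs few shells. Write $i\sim j$ for distinct sentences in the same cluster, and let $\deg(i)$ count the $j$ with $i\sim j$. Consider the nonnegative mixture
$$\sum_{\{i,j\}:\,i\sim j}t_{\{i,j\}}(S)+\sum_i(n-\deg(i))\,t_{\{i\}}(S)=n|S|-\#\{\{i,j\}\subseteq S:i\sim j\}.$$
A maximizer has $\min\{k,|V|\}$ sentences. It never repeats a cluster while missing an available one, since a swap would raise its score. It therefore has optimal quality, and the greedy algorithm finds such a set.

So for cluster counts on uniform documents and constant $\alpha$, $O(n^2)$ shells suffice at $\rho=1$, while every fixed $\rho<1$ requires $\exp(\Omega(n^{1/3}))$. The example also marks the scope of our results. Theorem 4 limits what follows from an approximation ratio alone, and a particular algorithm may do better. Theorem 3 limits the hinge loss: if the library contains these $O(n^2)$ shells, some mixture has risk zero although every mixture has expected hinge loss at least 1.

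## 5 Related Work

Balcan, Vitercik and White [3] study learning from pairwise comparisons with a multiplicative gap, the setting closest to Definition 1. Their lower bound for submodular functions uses the matroids of [2], as does the $\tilde\Omega(n^{1/3})$ bound of [9] for approximation by mixtures of truncations. These arguments depend on the targets having no short description. Feldman and Kothari [10] show that distribution-free learning of coverage functions to small additive error is as hard as learning disjoint DNF. They also note that the PMAC learner implied by [1] takes exponential time. Corollary 1 gives time $\exp(\tilde O(n^{1/3}))$ for a constant factor.

Theorem 1 is a sign-rank bound for a partial matrix. The closest result is the $\exp(\Omega(n^{1/3}))$ bound of Razborov and Sherstov [16]. In our terms, it concerns deciding whether every concept is covered, which leaves only a vanishing multiplicative gap. Bouland et al. [6] amplify hardness with gapped majority and prove a sign-rank bound for a promise problem based on permutation testing. Recent bounds treat Gap Hamming Distance [12] and intersections of halfspaces [8]. Our bound keeps the exponent $1/3$ of [16] under any constant gap and gives the dependence on a growing gap, up to $\sqrt n$. We know of no earlier bound of this form.

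Several ingredients are borrowed. Combining Forster's theorem with polynomial approximation is the strategy of [16]. Products of moment-matching objects, and the use of low degree to move mass between inputs, appear in [6, 17]. Moment-matching priors are a standard tool for support-size estimation [18]. Our upper bound follows the plan of Klivans and Servedio [14], who place Chebyshev polynomials at the leaves of a decision tree of small rank [4, 7]. We branch on marginal gains, so that both the rank of the tree and the degree at its leaves benefit from the gap.

## 6 Conclusions

We have determined, up to a logarithmic factor in the exponent, how many shells are needed to $\alpha$-separate all coverage functions. Truncations on small sets are nearly optimal, and document-dependent shells, non-submodular shells and negative weights cannot do substantially better. One gap remains. For monotone mixtures from a polynomial library, with exact inference under knapsack budgets, the best factor lies between $\tilde\Omega(n^{1/4})$ and $\tilde O(\sqrt n)$.

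## Appendix A: A Dimension Lower Bound

Put $K=40$ and $\sigma=e^{-48}$. Fix integers $q\ge2$, $d\ge1$ and $m\ge4Kd$, and set
$$L=qm,\qquad N=\lceil 8KL^2d/\sigma\rceil,\qquad \varepsilon=e^{-24d}.$$

The set of *positions* $I=[q]\times[N]$ is divided into $q$ *blocks* by its first coordinate. Each block has $m$ *topics* of its own, so there are $L$ topics in all.

A *labeling* is a string $c\in[KL]^I$. If $c_i\le m$, position $i$ belongs to topic number $c_i$ of its block. Otherwise it is a *filler*. A *selection* is a string $z\in\{0,1\}^I$. Let $h_j(c,z)$ count the topics of block $j$ that contain a selected position. Block $j$ *wins* at $(c,z)$ if
$$h_j(c,z)\ge m/2\qquad\text{and}\qquad\sum_{j'\ne j}h_{j'}(c,z)<Kd.$$

**Proposition 1.** *Let $u(c),v_1(z),\dots,v_q(z)\in\mathbb R^M$ satisfy $\sum_jv_j(z)=0$ for every $z$, and $\langle u(c),v_j(z)\rangle>0$ whenever block $j$ wins at $(c,z)$. Then $M\ge e^d/q$.*

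We use two published results.

- **Forster's theorem** [11]. Let $X\subset\mathbb R^M$ be finite, with $|X|\ge M$ and every $M$ of its vectors linearly independent. Then some invertible matrix $B$ satisfies $\frac1{|X|}\sum_{u\in X}\frac{(Bu)(Bu)^\top}{\|Bu\|^2}=\frac1M\mathrm{Id}$.
- **Markov's inequality for polynomials.** A univariate polynomial $R$ of degree at most $d$ satisfies $\max_{[0,1]}|R'|\le2d^2\max_{[0,1]}|R|$.

### A.1 Planted Distributions

Let $s=d/L$, $p=\sigma s$ and $\beta=1/(KL)$. Define
$$\Omega=\{\theta\in[0,1]^L:\|\theta\|_1\le Kd\},$$
with coordinates indexed by topics. Call $\theta\in[0,1]^L$ *sparse* if it has at most $d$ nonzero coordinates. Sparse vectors lie in $\Omega$.

For $\theta\in\Omega$, let $\mathbb E_\theta$ refer to the following experiment. Draw $c$ uniformly. Then select each position $i$ independently with probability
$$r_i=\begin{cases}\sigma\theta_t&\text{if $i$ belongs to topic }t,\\[2pt] \dfrac{p-\beta\sigma\sum_{t\text{ in block }j}\theta_t}{1-m\beta}&\text{if $i$ is a filler in block }j.\end{cases}$$

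We have $\beta\sigma\|\theta\|_1\le p$, $m\beta\le\frac12$ and $s\le\frac12$, so $0\le r_i\le\sigma$. A position belongs to each topic of its block with probability $\beta$, so the mean of $r_i$ over $c_i$ is exactly $p$. At $\theta=s\mathbf 1\in\Omega$, every $r_i$ equals $p$, and hence $c$ and $z$ are independent.

**Lemma 1.** *Let $a(c)$ and $b(z)$ be vectors of norm at most 1 in a Euclidean space, and let $F(\theta)=\mathbb E_\theta\langle a(c),b(z)\rangle$. There is a polynomial $P$ of total degree at most $d$ with $|F-P|\le\varepsilon$ on $\Omega$.*

*Proof.* The functions $\chi_A(z)=\prod_{i\in A}\frac{z_i-p}{\sqrt{p(1-p)}}$, for $A\subseteq I$, form an orthonormal basis under independent Bernoulli($p$) bits. Thus $b(z)=\sum_Ab_A\chi_A(z)$ with $\sum_A\|b_A\|^2\le1$.

Given $c$, the mean of $\chi_A(z)$ is $\zeta_A=\prod_{i\in A}\zeta_i$, where $\zeta_i=\frac{r_i-p}{\sqrt{p(1-p)}}$. For fixed $c$, each $\zeta_i$ is affine in $\theta$, and the law of $c$ does not depend on $\theta$. Hence
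$$P(\theta)=\mathbb E_c\Big\langle a(c),\sum_{|A|\le d}b_A\zeta_A\Big\rangle$$
is a polynomial of degree at most $d$.

Fix $\theta\in\Omega$. Each $\zeta_i$ depends only on $c_i$, so the $\zeta_i$ are independent. They have mean zero and variance at most $\frac{\sigma p-p^2}{p(1-p)}\le\sigma$. By Cauchy–Schwarz and orthogonality,
$$|F(\theta)-P(\theta)|^2\le\mathbb E_c\Big\|\sum_{|A|>d}b_A\zeta_A\Big\|^2\le\sigma^{d+1}\le\varepsilon^2.\qquad\square$$

**Lemma 2.** *Let $P$ have total degree at most $d$, with $|P|\le H$ on sparse vectors. Then $|P(\theta)|\le He^{5d+\|\theta\|_1}$ for all $\theta\in[0,1]^L$.*

*Proof.* Fix a set $A$ of at most $d$ coordinates, and set the other coordinates to zero. Expand the resulting polynomial in products of the shifted Chebyshev polynomials $T_k^*(t)=T_k(2t-1)$. At most $\binom{2d}d\le4^d$ products occur, each of total degree at most $d$. By orthogonality under the product arcsine measure, each coefficient has absolute value at most $2^dH$.

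The recurrence $T^*_{k+1}=(4t-2)T_k^*-T^*_{k-1}$ shows that the absolute values of the coefficients of $T_k^*$ sum to at most $7^k$. So the monomials of $P$ whose set of variables is exactly $A$ have coefficients of total absolute value at most $56^dH\le e^{5d}H$.

Each such monomial is at most $\prod_{t\in A}\theta_t$ on $[0,1]^L$. Summing over $A$ gives
$$|P(\theta)|\le e^{5d}H\prod_t(1+\theta_t)\le He^{5d+\|\theta\|_1}.\qquad\square$$

### A.2 Matching Moments

Let $\eta=1/(dL)$. By Markov's inequality, the functional $R\mapsto R(\eta)-R(0)$ has norm at most $2d^2\eta=2s$ on polynomials of degree at most $d$, under the supremum norm on $[0,1]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\mu_+-\mu_-$ on $[0,1]$ of total variation at most $2s$. The functional vanishes on constants, so $\mu_+$ and $\mu_-$ have the same mass $\kappa\le s$. The probability measures
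$$\nu_1=\frac{\delta_\eta+\mu_-}{1+\kappa},\qquad\nu_0=\frac{\delta_0+\mu_+}{1+\kappa}$$
therefore have the same moments up to degree $d$. View each as a mixture of its two displayed parts, and call a draw *exceptional* if it comes from $\mu_\pm$. This happens with probability $\kappa/(1+\kappa)\le s$.

Fix a sparse vector $\theta^\circ$. For $j\in\{0,1,\dots,q\}$, define a distribution $\Lambda_j$ of $\theta$ as follows. The coordinates in the support of $\theta^\circ$ keep their values. The others are drawn independently, from $\nu_1$ in block $j$ and from $\nu_0$ elsewhere. For $j=0$, all are drawn from $\nu_0$.

Let $Z$ count the exceptional draws. Then
$$\|\theta\|_1\le d+L\eta+Z\le2d+Z,$$
so $\theta\in\Omega$ whenever $Z\le38d$. For a function $F$ on $\Omega$, write $\Lambda_j(F)=\mathbb E_{\Lambda_j}[F(\theta);\,Z\le38d]$ for its integral over this event.

**Lemma 3.** *For $F$ as in Lemma 1 and $j\in[q]$, we have $|\Lambda_j(F)-\Lambda_0(F)|\le6\varepsilon$.*

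*Proof.* Let $P$ be given by Lemma 1. By independence and matching moments, $P$ has the same mean under all of $\Lambda_0,\dots,\Lambda_q$. Under each of them,
$$\mathbb Ee^{2Z}\le\big(1+(e^2-1)s\big)^L\le e^{7d}.$$
Since $|P|\le2$ on $\Omega$, Lemma 2 gives
$$\mathbb E\big[|P|;\,Z>38d\big]\le2e^{7d}\,\mathbb E[e^Z;\,Z>38d]\le2e^{7d}e^{-38d}e^{7d}=2\varepsilon.$$
Thus each of $\Lambda_0(F),\dots,\Lambda_q(F)$ is within $3\varepsilon$ of the common mean of $P$. $\square$

**Lemma 4.** *Let $j\in[q]$, and let $\theta$ be an outcome of $\Lambda_j$ with $Z\le38d$. In the experiment with parameter $\theta$, block $j$ wins with probability at least $1-\varepsilon$.*

*Proof.* Outside block $j$, at most $39d<Kd$ coordinates of $\theta$ are nonzero. Only those topics can contain a selected position, so the second winning condition holds.

In block $j$, at least $m-39d\ge3m/4$ coordinates equal $\eta$. If $h_j<m/2$, then more than $m/4$ of these topics contain no selected position. Fix a set of more than $m/4$ such topics. Independently, each position of the block lies in one of them and is selected with probability at least $\beta\sigma\eta m/4$. Since $N\beta\sigma\eta\ge8$, the probability that no position does so is at most $e^{-2m}$. A union bound gives failure probability at most $2^me^{-2m}\le e^{-m}\le\varepsilon$. $\square$

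### A.3 Proof of Proposition 1

If $M$ exceeds the number of labelings, then $M\ge e^d$ and we are done. Otherwise, perturb the vectors $u(c)$ so that they are distinct and in general position. A small perturbation preserves the finitely many strict inequalities.

Take $B$ from Forster's theorem. Replace $u(c)$ by $Bu(c)/\|Bu(c)\|$ and $v_j(z)$ by $B^{-\top}v_j(z)$. If all $v_j(z)$ vanish for some $z$, then no block ever wins at that $z$, and we replace them by any nonzero tuple with sum zero. Finally, scale each tuple $(v_1(z),\dots,v_q(z))$ by a positive number. The hypotheses still hold, and now
$$\|u(c)\|=1,\qquad\mathbb E_c\,u(c)u(c)^\top=\tfrac1M\mathrm{Id},\qquad\sum_j\|v_j(z)\|^2=1.$$

Put $a_j=\langle u(c),v_j(z)\rangle\in[-1,1]$, and define on $\Omega$
$$F_j(\theta)=\mathbb E_\theta\,a_j,\qquad G_j(\theta)=\mathbb E_\theta\,a_j^2,\qquad G=\sum_jG_j.$$
All of these have the form required by Lemma 1, because $a_j^2=\langle u\otimes u,v_j\otimes v_j\rangle$ and $\|\sum_jv_j\otimes v_j\|\le1$. Also $\sum_jF_j=0$. Since $c$ and $z$ are independent at $s\mathbf 1$,
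$$G(s\mathbf 1)=1/M.\tag{1}$$

Fix a sparse $\theta^\circ$ and its distributions $\Lambda_j$. We have $a_j-a_j^2\ge0$ when block $j$ wins, and $a_j-a_j^2\ge-2$ always. By Lemma 4,
$$\Lambda_j(F_j)\ge\Lambda_j(G_j)-2\varepsilon.$$
Applying Lemma 3 to both sides gives $\Lambda_0(F_j)\ge\Lambda_0(G_j)-14\varepsilon$. Summing over $j$ yields $\Lambda_0(G)\le14q\varepsilon$.

Under $\Lambda_0$, the event $Z=0$ has probability at least $(1+s)^{-L}\ge e^{-d}$, and on it $\theta=\theta^\circ$. As $G\ge0$, it follows that
$$0\le G(\theta^\circ)\le14qe^d\varepsilon\qquad\text{for every sparse }\theta^\circ.$$

The polynomial that Lemma 1 provides for $G$ is therefore at most $15qe^d\varepsilon$ in absolute value on sparse vectors. Since $\|s\mathbf 1\|_1=d$, Lemma 2 and (1) give
$$\frac1M\le\varepsilon+15qe^d\varepsilon\cdot e^{6d}\le16qe^{-17d}\le qe^{-d}.\qquad\square$$

## Appendix B: Proofs of Theorems 1, 3, 4 and 5

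Given $q\ge2$ and $\gamma\ge2$, put
$$d=\big\lfloor(2c_0/q)(n/\gamma^2)^{1/3}\big\rfloor,\qquad m=4K\lceil\gamma\rceil d.$$
The inequality $M\ge e^d/q$ implies
$$M\ge\frac1{3q}\exp\Big(\frac{2c_0}q(n/\gamma^2)^{1/3}\Big).\tag{2}$$
If $d=0$, then (2) holds for every library, so assume $d\ge1$. The parameters of Appendix A satisfy $2qN+1\le Cq^3\gamma^2d^3$ for an absolute constant $C$. Choose $c_0$ with $C(2c_0)^3\le1$. The pool then has room for two sentences $(i,0)$ and $(i,1)$ for each position $i$, and for one further sentence $\star$.

A labeling $c$ defines a cluster count $Q_c$. Each nonempty topic gives a cluster, consisting of the sentences $(i,1)$ for its positions $i$. All remaining sentences form one more cluster.

A selection $z$ defines disjoint $N$-element sets
$$S_j=\{(i,z_i):i\text{ in block }j\},$$
with union $V$. These sets do not depend on $c$. If block $j$ wins at $(c,z)$, then
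$$Q_c(S_j)\ge m/2\ge2\gamma Kd,\qquad Q_c(V\setminus S_j)\le Kd.\tag{3}$$

**Proof of Theorem 1.** Take $q=2$, $\gamma=\alpha$ and $x=(V,N)$. Set
$$v_1(z)=-v_2(z)=\boldsymbol f_x(S_1)-\boldsymbol f_x(S_2).$$
Let $u(c)$ be the weights that separate $Q_c$ at level $\tau=\alpha Kd$. By (3), Proposition 1 applies, and (2) is the claim. $\square$

**Proof of Theorem 3.** Use the same parameters and vectors $v_j(z)$. Since (2) fails, Proposition 1 gives a labeling $c$ for which no $u$ has positive inner product with all the vectors in
$$\{v_j(z):\text{block $j$ wins at }(c,z)\}.$$
By the separating hyperplane theorem, $0$ lies in their convex hull. So there is a distribution on winning pairs $(z,j)$ with $\mathbb E\,v_j(z)=0$.

Take $Q=Q_c$, the document $(V,N)$ and the reference $Y^*=S_j$. By (3),
$$Q(V)\le Q(Y^*)+Kd\le(1+1/\alpha)Q(Y^*),$$
so the reference is $(1+1/\alpha)$-optimal. The feasible set $V\setminus S_j$ has loss 1, so $\hat\ell(\boldsymbol w)\ge1-\boldsymbol w^\top v_j(z)$. Taking expectations proves the first claim.

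Now use the score $4Q/m$. A summary of loss 0 contributes at most $4Kd/m\le1/\alpha$ to the maximum that defines the hinge loss. A summary of loss 1 contributes at most $1-\frac4m(1-\frac1\alpha)\frac m2\le0$. $\square$

**Proof of Theorem 4.** Take $\gamma=\alpha$ and $q=\lceil1/(1-\rho)\rceil$, so that $2\le q\le2/(1-\rho)$. Let $x=(V,(q-1)N)$ and $T_j=V\setminus S_j$. Set
$$v_j(z)=\frac1q\sum_{l=1}^q\boldsymbol f_x(T_l)-\boldsymbol f_x(T_j).$$
These vectors sum to zero.

Let $u(c)$ be the weights assumed for $Q_c$, and let $g=u(c)^\top\boldsymbol f_x$. Submodularity and nonnegativity give $\sum_l(g(V)-g(T_l))\le g(V)$. With monotonicity, this yields
$$\frac1q\sum_lg(T_l)\ge\Big(1-\frac1q\Big)g(V)\ge\rho\max_{\mathcal Y_x}g.$$
If block $j$ wins, then $T_j$ is not $\alpha$-optimal, by (3) and the feasibility of $S_j$. Hence $g(T_j)<\rho\max_{\mathcal Y_x}g$, and so $\langle u(c),v_j(z)\rangle>0$. Proposition 1 gives (2), and $2/q\ge1-\rho$ completes the proof. $\square$

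**Proof of Theorem 5.** Take $q=2$ and $\gamma=\alpha^2$. Modify $Q_c$ by moving $\star$ into a cluster of its own with weight $\frac32\alpha Kd$. The result is a coverage function, and (3) still holds. Let $u(c)$ be the weights assumed for it.

For $j=1,2$, let $x_j$ have ground set $S_j\cup\{\star\}$ and budget $N$. The sentence $\star$ costs $N$ and the others cost 1. The only maximal feasible sets are $S_j$ and $\{\star\}$, so one of them maximizes any monotone score. Put
$$D_j=\boldsymbol f_{x_j}(S_j)-\boldsymbol f_{x_j}(\{\star\}).$$

Suppose block $j$ wins. By (3), $\{\star\}$ is not $\alpha$-optimal in $x_j$, and $S_{3-j}$ is not $\alpha$-optimal in $x_{3-j}$. Neither is therefore a maximizer, and
$$\langle u(c),D_j\rangle>0>\langle u(c),D_{3-j}\rangle.$$
Proposition 1 applies with $v_1(z)=-v_2(z)=D_1-D_2$, and (2) is the claim. $\square$

## Appendix C: Proofs of Theorem 2 and Corollary 1

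**Lemma 5.** *For every coverage function $Q$, $\tau>0$ and $\alpha\ge2$, there is a polynomial of degree at most $\Delta$ in the indicators $\mathbf 1[i\in S]$ that is positive when $Q(S)\ge\tau$ and negative when $Q(S)\le\tau/\alpha$.*

*Proof.* Scale $Q$ so that $\tau=\alpha$. Call $S$ *good* if $Q(S)\ge\alpha$ and *bad* if $Q(S)\le1$. Let $d=\lceil(n/\alpha^2)^{1/3}\rceil$ and $b=4\alpha d^2$.

*The tree.* We build a decision tree that queries membership in $S$. Start with $G=\emptyset$ and $R=U$. While $Q(G)\le1$ and some $i\in R$ has $Q(G\cup\{i\})-Q(G)>1/d$, query the first such $i$. Remove it from $R$, and add it to $G$ if $i\in S$.

Each addition raises $Q(G)$ by more than $1/d$, so $|G|\le d$ at every leaf. A set that reaches the leaf $(G,R)$ satisfies $G\subseteq S\subseteq G\cup R$.

*The leaves.* For each leaf we give a polynomial $H$ of degree at most $12d$ that has the correct strict sign on the good and bad sets reaching it. If $Q(G)>1$, no bad set reaches the leaf, and we take $H=1$.

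Otherwise every $i\in R$ has marginal gain at most $1/d$, so
$$\sum_{e:\,A_e\cap G=\emptyset}\omega_e|A_e\cap R|\le n/d.$$
Call a concept in this sum *wide* if $|A_e\cap R|>b$, and *narrow* otherwise. The wide concepts have total weight at most $n/(db)\le\alpha/4$.

Using the Chebyshev polynomial $T_{6d}$, define
$$\varphi(t)=\frac{5\alpha}8\left(1-\frac{T_{6d}\big(1+(1-t)/b\big)^2}{T_{6d}(1+1/b)^2}\right).$$
Then $\varphi(0)=0$. Since $T_{6d}(1+1/b)\ge1+36d^2/b=1+9/\alpha$, for $1\le t\le b$ we have
$$1\le\frac{5\alpha}8\cdot\frac9{\alpha+9}\le\varphi(t)\le\frac{5\alpha}8,$$
where the first inequality uses $\alpha\ge2$. Take
$$H(S)=Q(G)+\sum_{e\text{ narrow}}\omega_e\,\varphi(|S\cap R\cap A_e|)-\frac{2\alpha}3.$$
Every $S$ reaching the leaf satisfies
$$Q(S)-\frac\alpha4\le H(S)+\frac{2\alpha}3\le\frac{5\alpha}8Q(S).$$
As $\frac58<\frac23<\frac34$, the polynomial $H$ is positive on the good sets and negative on the bad sets that reach the leaf.

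*Combining the leaves.* Number the leaves $l=1,2,\dots$ in depth-first order, visiting the answer "$i\in S$" first. Suppose $S$ reaches leaf $l$ and $l'<l$. Where the two paths split, the path to $l'$ adds an element that is not in $S$. Hence $G_{l'}\not\subseteq S$.

For sufficiently small $\lambda>0$, the polynomial
$$\sum_l\lambda^l\,H_l(S)\prod_{i\in G_l}\mathbf 1[i\in S]$$
therefore has, at each of the finitely many good or bad sets, the sign given by that set's own leaf. Its degree is at most $13d=\Delta$. $\square$

**Proof of Theorem 2.** We have $t_A(S)=1-\prod_{i\in A}(1-\mathbf 1[i\in S])$. So the polynomial of Lemma 5 is a constant plus a linear combination of the $t_A$ with $1\le|A|\le\Delta$. Drop the constant, and add one sufficiently large number to every coefficient. The weights become nonnegative. The score changes by a function of $|S|$ alone, so comparisons between sets of equal size are unaffected. $\square$

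**Proof of Corollary 1.** A positive value $Q(S)$ lies between $\max_{i\in S}Q(\{i\})$ and $n$ times that maximum. The positive values of $Q$ therefore occupy $O(n\log n)$ intervals $[2^j,2^{j+1})$.

For each interval seen in the sample, use linear programming to find a polynomial $P_j$ of degree at most $\Delta$ that is positive on the sample sets with $Q\ge2^j$ and negative on those with $Q\le2^j/\alpha$. Lemma 5 guarantees that one exists. Let $h(S)$ be the largest $2^j$ with $P_j(S)>0$, or $0$ if there is none.

The signs of these polynomials form a class of VC dimension at most $(n+1)^\Delta$. Apply the generalization bound for consistent hypotheses [5], with a union bound over the intervals. A sample of the stated size then ensures, with probability at least $1-\delta$, that all but an $\epsilon$ fraction of sets $S$ have two properties:

- $Q(S)$ is zero or lies in an interval seen in the sample.
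- Every $P_j$ satisfies its sign requirement at $S$.

For such a set, $Q(S)/2\le h(S)\le\alpha Q(S)$. $\square$
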